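\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{them}{Theorem}[section]
\newtheorem*{mthem}{Main Theorem}
\newtheorem{pro}[them]{Proposition}
\newtheorem{cor}[them]{Corollary}
\newtheorem{lem}[them]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[them]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[them]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ma}{\mathrm{Marg}}
\newcommand{\spt}{\mathrm{Spt}}
\newcommand{\dd}{\,\mathrm{d}}

\title{On the excursion coupling: a short proof of Juillet's theorem on the Monge problem on the real line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Juillet proved that on the real line the optimal transport plans for the cost $|y-x|^p$ converge, as $p$ increases to $1$, to the excursion coupling. He also characterized this plan by a secondary transport problem and by the geometry of its routes. We give a short, self-contained proof of the whole theorem, for arbitrary marginals with finite first moment. It rests on computing, by a covering argument, the mass that jumps over a given segment. No result on functions of bounded variation is used, and atoms need no separate treatment.
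\end{abstract}

We begin with the transport problems that appear in the theorem. Throughout, $\mu$ and $\nu$ are probability measures on $\R$ with finite first moment.

\begin{defi}
Let $\ma(\mu,\nu)$ be the set of \emph{transport plans}, that is, of positive measures on $\R^2$ with marginals $\mu$ and $\nu$, with the topology of weak convergence. For $p>0$ the \emph{$L^p$ transport problem} asks for the minimizers of
\[T_p(\pi)=\iint|y-x|^p\dd\pi(x,y)\]
over $\ma(\mu,\nu)$. They form the set $\ma^*_p(\mu,\nu)$. Note that $T_p$ is finite when $p\leq1$.
\end{defi}

The behaviour of these problems depends on the position of $p$ with respect to $1$.
\begin{itemize}
\item For $p>1$ the quantile coupling is the only solution, provided the minimal cost is finite.
\item For $p=1$ there are usually many solutions. They are described by Di Marino and Louet \cite{DiML} and, for general marginals, by Ley \cite{Ley}.
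\item For $p<1$ the solutions vary with $p$. By the work of Gangbo and McCann \cite{GMcC,McC}, they leave the common mass in place, and their routes, drawn as arches over the line, do not cross.
\item The limit $p\to1^-$ was identified by Juillet \cite{Jui}. Starting from his result, Kanoria \cite{Kan} has recently obtained an extension to $\R^n$.
\end{itemize}

Our purpose is a simpler proof of Juillet's theorem, which is the equivalence of the first four properties below. We add a fifth one, through which the proof passes. Set
\[F(z)=\mu(]-\infty,z])-\nu(]-\infty,z]).\]
Write $F_+$ and $F_-$ for the positive and negative parts of $F$, and $F(z^-)$ for the left limit at $z$. For $s\leq t$ define
\begin{gather*}
Q_+(s,t)=\{(x,y):x<s,\ t<y\},\qquad Q_-(s,t)=\{(x,y):y<s,\ t<x\},\\
m_\pm(s,t)=\inf_{z\in[s,t]}\min\big(F_\pm(z^-),F_\pm(z)\big).
\end{gather*}
The \emph{quadrant} $Q_+(s,t)$ consists of the routes $(x,y)$ that jump over $[s,t]$ from left to right, and $Q_-(s,t)$ of those that do so from right to left.

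\begin{mthem}
Let $\pi\in\ma(\mu,\nu)$ and $q\in\,]0,1[$. The following properties are equivalent.
\begin{enumerate}
\item ($L^{1^-}$ limit problem) There are exponents $p_n\in\,]0,1[$ and plans $\pi_n\in\ma^*_{p_n}(\mu,\nu)$ with $p_n\to1$ and $\pi_n\to\pi$.
\item ($L^{1,q}$ secondary problem) $\pi$ belongs to $\ma_1^*(\mu,\nu)$ and minimizes $T_q$ over this set.
\item (Monotonicity) $\pi$ is concentrated on a monotone set (Definition \ref{def:arches}).
\item (Excursion coupling) $\pi$ is the excursion coupling of $\mu$ and $\nu$ (Section \ref{sec:def}).
\item (Quadrant formula) $\pi(Q_\pm(s,t))=m_\pm(s,t)$ for both signs and all $s\leq t$.
\end{enumerate}
\end{mthem}

\begin{cor}\label{cor}
If $p_n\to1$ with $p_n\in\,]0,1[$, every sequence $\pi_n\in\ma^*_{p_n}(\mu,\nu)$ converges to the excursion coupling. This coupling is the only minimizer of $T_q$ over $\ma_1^*(\mu,\nu)$, whatever $q\in\,]0,1[$.
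\end{cor}

The proof in \cite{Jui} has three technical parts, and we need none of them.
\begin{itemize}
\item Monotone plans are identified there by locating their routes and then comparing masses, with a case analysis at the atoms \cite[Propositions 3.5 and 3.6]{Jui}. Here the connectedness of a segment gives property \emph{5} directly (Proposition \ref{pro:3to5}).
\item The excursion coupling is constructed there from a theorem of Bertoin and Yor \cite{BY} and a computation of total variations \cite[\S3.1]{Jui}. Here it is recognized, by its values on quadrants, as a plan already known to exist. Its marginals never have to be computed (Proposition \ref{pro:5to4}).
\item The secondary problem requires there a second, one-sided swapping lemma \cite[Lemmas 2.4 and 2.5]{Jui}. Here it is solved by Fubini's theorem (Proposition \ref{pro:3to2}).
\end{itemize}
The implication $\emph{1}\Rightarrow\emph{3}$ is a shortened form of Juillet's argument, and closing the equivalences by existence and uniqueness is also his idea. When $F\geq0$, the formula in \emph{5} is known from the study of couplings with $X\leq Y$ by Rogers \cite{Rog}, by Arnold, Molchanov and Ziegel \cite{AMZ}, and by Nutz and Wang \cite{NW}; see Remark \ref{rem:NW}.

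Section \ref{sec:def} recalls the definition of the excursion coupling. Section \ref{sec:1to3} proves $\emph{1}\Rightarrow\emph{3}$. Section \ref{sec:quad} proves the quadrant formula and draws its consequences, and Section \ref{sec:end} assembles the pieces. Section \ref{sec:rem} contains comments. We use only textbook measure theory: the theorems of Prokhorov and Fubini, the portmanteau and $\pi$--$\lambda$ theorems, and the Jordan decomposition.

\begin{defi}[Monotone sets]\label{def:arches}
We write $[x,y]$ and $]x,y[$ for the closed and open intervals with ends $x$ and $y$, in either order. A set $S\subset\R^2$ is \emph{monotone} if any two routes $(x,y)$ and $(x',y')$ of $S$ satisfy the following.
\begin{itemize}
\item[(a)] \emph{No crossing:} $[x,y]$ and $[x',y']$ have at most one common point, or one contains the other. Equivalently, $]x,y[$ and $]x',y'[$ are disjoint or nested.
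\item[(b)] \emph{No connection:} if $x\neq y$ and $x'\neq y'$, then $y\neq x'$.
\item[(c)] \emph{Orientation:} if $[x',y']\subset\,]x,y[$, then $(y-x)(y'-x')\geq0$.
\end{itemize}
\end{defi}

Exchanging $\mu$ with $\nu$ and $x$ with $y$ preserves monotonicity, turns $F$ into $-F$ and exchanges the signs $\pm$. The words ``by symmetry'' refer to this operation.

\section{The excursion coupling}\label{sec:def}

Let $\mu_0=\mu-\mu\wedge\nu$ and $\nu_0=\nu-\mu\wedge\nu$, so that $\mu_0-\nu_0$ is the Jordan decomposition of $\mu-\nu$. Let $\Delta$ be the diagonal of $\R^2$ and $\pi_\Delta=(\id\times\id)_\#(\mu\wedge\nu)$.

The function $F$ is right-continuous, has left limits and tends to $0$ at $\pm\infty$. Hence, for every level $h\in\R$, the disjoint sets
\[U_h=\{z:\min(F(z^-),F(z))>h\},\qquad V_h=\{z:\max(F(z^-),F(z))<h\}\]
are open. The remaining set $Z_h=\{z:h\in[F(z^-),F(z)]\}$ is where the graph of $F$, completed by vertical segments at the jumps, meets the level $h$.

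Call a level $h\neq0$ \emph{regular} if $Z_h$ is a finite set $\{z_1<\dots<z_{N(h)}\}$ and the successive components of $\R\setminus Z_h$ lie alternately in $U_h$ and $V_h$. The completed graph then strictly crosses the level at each $z_i$, upwards and downwards in turn. The unbounded components lie in $V_h$ if $h>0$ and in $U_h$ if $h<0$, so $N(h)$ is even. For regular $h$ put
\[\kappa_h=\sum_{k=1}^{N(h)/2}\delta_{(z_{2k-1},z_{2k})}\quad\text{if }h>0,\qquad
\kappa_h=\sum_{k=1}^{N(h)/2}\delta_{(z_{2k},z_{2k-1})}\quad\text{if }h<0.\]

Juillet's definition \cite[Theorem 1.1]{Jui} is as follows. If $\mu\perp\nu$, draw a level $h$ with density $N(h)/2$, then draw uniformly one of the $N(h)/2$ routes of $\kappa_h$. The resulting law is $\int\kappa_h\dd h$. In general, with $c=\mu_0(\R)$, add to $\pi_\Delta$ the coupling so obtained for $\mu_0/c$ and $\nu_0/c$, with weight $c$ (add nothing if $c=0$). This normalization replaces $F$ by $F/c$, and $c\int\kappa_{ch}\dd h=\int\kappa_h\dd h$. In all cases, therefore, the \emph{excursion coupling} is
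\begin{equation}\label{eq:exc}
\pi_\Delta+\int_\R\kappa_h\dd h.
\end{equation}
The next statement says that this definition makes sense. It is not used before Section \ref{sec:end}, where it is proved together with the Main Theorem.

\begin{them}\label{thm:def}
Almost every level is regular, $h\mapsto\kappa_h(B)$ is measurable for every Borel set $B$, and \eqref{eq:exc} belongs to $\ma(\mu,\nu)$. In particular $N/2$ is a probability density when $\mu\perp\nu$.
\end{them}

\section{Solutions of the $L^{1^-}$ transport problem are monotone}\label{sec:1to3}

We include a proof of the classical swapping inequality.

\begin{lem}\label{lem:swap}
Let $p\in\,]0,1[$ and $\pi\in\ma_p^*(\mu,\nu)$. Any two routes $(x,y)$ and $(x',y')$ of the support $\spt(\pi)$ satisfy
\begin{equation}\label{eq:swap}
|y-x|^p+|y'-x'|^p\leq|y'-x|^p+|y-x'|^p.
\end{equation}
\end{lem}
\begin{proof}
Let $g(x,y,x',y')$ be the left side minus the right side. Take $(X,Y)$ and $(X',Y')$ independent with law $\pi$, set $G=g(X,Y,X',Y')$, and exchange $Y$ and $Y'$ on the event $\{G>0\}$. The average of the laws of the two new routes belongs to $\ma(\mu,\nu)$ and has cost $T_p(\pi)-\frac12\mathbb{E}[\max(G,0)]$. Hence $G\leq0$ almost surely. By continuity, $g\leq0$ on $\spt(\pi)\times\spt(\pi)$.
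\end{proof}

\begin{pro}\label{pro:1to3}
If $\pi$ satisfies property 1, it satisfies property 3 and its restriction to $\Delta$ is $\pi_\Delta$.
\end{pro}
\begin{proof}
\emph{Connections.} The support of $\pi_n$ cannot contain routes $(x,z)$ and $(z,y)$ with $x\neq z\neq y$. Indeed \eqref{eq:swap} would give $|z-x|^{p_n}+|y-z|^{p_n}\leq|y-x|^{p_n}$, against the strict subadditivity of $d\mapsto d^{p_n}$. The two projections of $\spt(\pi_n)\setminus\Delta$ are thus disjoint $\sigma$-compact sets. So the marginals of the off-diagonal part of $\pi_n$ are mutually singular. Their difference is $\mu-\nu$, hence they are $\mu_0$ and $\nu_0$.

It follows that $\pi_n-\pi_\Delta\in\ma(\mu_0,\nu_0)$, and in the limit $\pi-\pi_\Delta\in\ma(\mu_0,\nu_0)$. Choose a Borel set $A$ with $\mu_0(A^c)=\nu_0(A)=0$. Then $\pi-\pi_\Delta$ is concentrated on $A\times A^c$. Thus $\pi|_\Delta=\pi_\Delta$, and $\pi$ is concentrated on the set
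\[S=\spt(\pi)\cap\big(\Delta\cup(A\times A^c)\big),\]
which satisfies (b).

\emph{Orientation and crossings.} Let $(x,y)$ and $(x',y')$ be routes of $S$ whose open intervals share a point $z$. To get (a) and (c) it suffices to show that they have the same orientation and are nested. By the portmanteau theorem they are limits of routes of $\spt(\pi_n)$, so they satisfy \eqref{eq:swap} with $p=1$. If the orientations were opposite, say $x<z<y$ and $y'<z<x'$, we would have
\[|y'-x|+|y-x'|<(z-x)+(z-y')+(y-z)+(x'-z)=|y-x|+|y'-x'|,\]
a contradiction. By symmetry we may assume that both routes go to the right. If they are not nested then, up to relabelling, $x<x'<y<y'$. These strict inequalities also hold for two routes of $\spt(\pi_n)$ when $n$ is large. But in such a configuration the lengths $y-x$ and $y'-x'$ lie strictly between $y-x'$ and $y'-x$, and the two pairs have the same sum. By strict concavity, \eqref{eq:swap} fails for $p=p_n$, again a contradiction.
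\end{proof}

\section{Monotone transport plans and the quadrant formula}\label{sec:quad}

\subsection{Proof of the quadrant formula}

The quadrants $Q_+(s,t)$, $s\leq t$, are stable under finite intersection. The half-plane $\Omega_+=\{x<y\}$ is the union of the $Q_+(z,z)$ with $z$ rational. Restricting this union to $z<s$, or to $z>t$, gives $\Omega_+\cap\{x<s\}$, or $\Omega_+\cap\{y>t\}$, so the quadrants generate the Borel sets of $\Omega_+$. The $\pi$--$\lambda$ theorem now gives the first assertion below. The second follows by symmetry, since the diagonal part of a plan is determined by $\mu$ and the off-diagonal part.

\begin{lem}\label{lem:unique}
Two measures on $\Omega_+$ that give the same finite mass to each $Q_+(s,t)$ are equal. At most one plan satisfies property 5.
\end{lem}

For $\gamma\in\ma(\mu,\nu)$, consider the masses that pass $z$ to the right and to the left,
\[r_\gamma(z)=\gamma\{x\leq z<y\},\qquad \ell_\gamma(z)=\gamma\{y\leq z<x\}.\]
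These functions are right-continuous, and $r_\gamma-\ell_\gamma=F$. We call $\gamma$ \emph{one-way} if $\min(r_\gamma,\ell_\gamma)=0$ everywhere, that is, if $r_\gamma=F_+$ and $\ell_\gamma=F_-$. In that case, taking left limits for the second equality,
\begin{equation}\label{eq:flux}
\gamma\{x\leq z<y\}=F_+(z),\qquad\gamma\{x<z\leq y\}=F_+(z^-).
\end{equation}
Both sets contain $Q_+(s,t)$ when $z\in[s,t]$. Together with symmetry, this shows that
\begin{equation}\label{eq:upper}
\gamma(Q_\pm(s,t))\leq m_\pm(s,t)\qquad\text{for every one-way plan }\gamma.
\end{equation}
The heart of the proof is that monotone plans attain this bound.

\begin{pro}\label{pro:3to5}
A plan $\pi$ concentrated on a monotone set $S$ is one-way and satisfies property 5.
\end{pro}
\begin{proof}
If $r_\pi(z)$ and $\ell_\pi(z)$ were both positive, $S$ would contain routes with $x\leq z<y$ and $y'\leq z<x'$. By (a) their intervals are nested. By (b) we have $x\neq y'$ and $y\neq x'$, so one lies in the interior of the other. This contradicts (c). Hence $\pi$ is one-way.

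Fix $s\leq t$ and consider the open intervals $]x,y[$, with $(x,y)\in S$, that do not contain $[s,t]$. \emph{They do not cover $[s,t]$.} Otherwise there would be a minimal finite subcover. By (a) its members would be pairwise disjoint, so one of them would contain the connected set $[s,t]$.

Pick an uncovered point $z\in[s,t]$. A route of $S$ then satisfies $x<z<y$ if and only if it belongs to $Q_+(s,t)$. By (b), $S$ cannot contain both a route with $x=z<y$ and a route with $x<z=y$. So one of the two sets in \eqref{eq:flux} has the same intersection with $S$ as $Q_+(s,t)$. Consequently $\pi(Q_+(s,t))$ equals $F_+(z)$ or $F_+(z^-)$, and is at least $m_+(s,t)$. We conclude by \eqref{eq:upper} and symmetry.
\end{proof}

\subsection{From the quadrant formula to the excursions}

\begin{pro}\label{pro:5to4}
Suppose that $\pi\in\ma(\mu,\nu)$ satisfies property 5. Then almost every level is regular, $h\mapsto\kappa_h(B)$ is measurable for every Borel set $B$, and the off-diagonal part of $\pi$ is $\int_\R\kappa_h\dd h$.
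\end{pro}
\begin{proof}
By symmetry it is enough to treat the levels $h>0$ and the restriction of $\pi$ to $\Omega_+$. For $h>0$ the open set $U_h$ is bounded. Let $\rho_h$ be the sum of the Dirac masses $\delta_{(a,b)}$ over its components $]a,b[$, $a<b$. Then $\rho_h(Q_+(s,t))$ is $1$ if $[s,t]\subset U_h$ and $0$ otherwise. In particular
\begin{equation}\label{eq:level}
\rho_h(Q_+(s,t))=\begin{cases}1&\text{if }h<m_+(s,t),\\0&\text{if }h>m_+(s,t).\end{cases}
\end{equation}
By the $\pi$--$\lambda$ theorem, $h\mapsto\rho_h(B)$ is measurable for every Borel subset $B$ of a quadrant, hence for every Borel set. Integrating \eqref{eq:level} and applying Lemma \ref{lem:unique} we obtain
\[\int_0^\infty\rho_h\dd h=\pi|_{\Omega_+}.\]
Since $\pi$ has finite mass, $U_h$ has finitely many components for almost every $h>0$.

It remains to see that almost every such level is regular, with $\kappa_h=\rho_h$. Discard the countably many levels of the form $\inf_IF$ or $\sup_IF$, where $I$ is an open interval with rational ends. Let $z\in Z_h$. Every such $I$ containing $z$ satisfies $\inf_IF\leq h\leq\sup_IF$, and both inequalities are now strict. By right-continuity of $F$, the interval $I$ meets both $U_h$ and $V_h$. Therefore
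\[Z_h\subset\partial U_h\cap\partial V_h.\]
In particular $Z_h$ is finite. Each component of $\R\setminus Z_h$ lies in $U_h$ or in $V_h$ by connectedness, and the inclusion forces the two kinds to alternate. Thus $h$ is regular and the components of $U_h$ are the intervals $]z_{2k-1},z_{2k}[$, which means $\kappa_h=\rho_h$.
\end{proof}

\subsection{From the quadrant formula to the $L^{1,q}$ secondary problem}

\begin{pro}\label{pro:3to2}
Suppose that $\pi\in\ma(\mu,\nu)$ is one-way and satisfies property 5. Then $\pi$ satisfies property 2, and no other plan does.
\end{pro}
\begin{proof}
By Fubini's theorem, every $\gamma\in\ma(\mu,\nu)$ satisfies
\[T_1(\gamma)=\int(r_\gamma+\ell_\gamma)\dd z=\int|F|\dd z+2\int\min(r_\gamma,\ell_\gamma)\dd z.\]
The last integrand is right-continuous, and it vanishes for $\gamma=\pi$. So $\ma_1^*(\mu,\nu)$ is exactly the set of one-way plans.

Let $\gamma$ be such a plan. For $x<y$ we have
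\[(y-x)^q=q(1-q)\int_x^y\!\!\int_y^\infty(t-s)^{q-2}\dd t\dd s,\]
and for $s<t$ the condition $x<s<y\leq t$ means $(x,y)\in Q_+(s,s)\setminus Q_+(s,t)$. Moreover $\gamma(Q_\pm(s,s))=F_\pm(s)$ for all but countably many $s$. Fubini's theorem and symmetry give
\[T_q(\gamma)=q(1-q)\sum_\pm\iint_{s<t}\big[F_\pm(s)-\gamma(Q_\pm(s,t))\big](t-s)^{q-2}\dd s\dd t.\]
We subtract the same identity for $\pi$, all terms being finite:
\[T_q(\gamma)-T_q(\pi)=q(1-q)\sum_\pm\iint_{s<t}\big[\pi(Q_\pm(s,t))-\gamma(Q_\pm(s,t))\big](t-s)^{q-2}\dd s\dd t.\]
By property \emph{5} and \eqref{eq:upper} the brackets are nonnegative, so $T_q(\gamma)\geq T_q(\pi)$. In case of equality they vanish for almost every $(s,t)$. Given any $s\leq t$, we can then choose $s_n\uparrow s$ and $t_n\downarrow t$ such that they vanish at $(s_n,t_n)$. Since $Q_\pm(s_n,t_n)$ increases to $Q_\pm(s,t)$, they vanish at $(s,t)$ too. Lemma \ref{lem:unique} gives $\gamma=\pi$.
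\end{proof}

\section{End of the proof of the Main Theorem and of its corollary}\label{sec:end}

\begin{proof}[Proof of Theorem \ref{thm:def} and of the Main Theorem]
The set $\ma(\mu,\nu)$ is compact by Prokhorov's theorem. Each $T_p$ is lower semicontinuous, as the supremum over $k$ of the continuous maps $\gamma\mapsto\iint\min(|y-x|^p,k)\dd\gamma$. We can therefore choose $\pi_n\in\ma^*_{1-1/n}(\mu,\nu)$ for $n\geq2$, and a cluster point $\pi_\star$ of this sequence.

The plan $\pi_\star$ satisfies \emph{1}. It satisfies \emph{3}, \emph{5} and \emph{2} by Propositions \ref{pro:1to3}, \ref{pro:3to5} and \ref{pro:3to2}, in this order. By Propositions \ref{pro:1to3} and \ref{pro:5to4}, the measure \eqref{eq:exc} is well defined and equals $\pi_\star$. This proves Theorem \ref{thm:def} and shows that $\pi_\star$ is the one plan satisfying \emph{4}.

No other plan satisfies \emph{2}, by Proposition \ref{pro:3to2}. No other plan satisfies \emph{1}, \emph{3} or \emph{5}, by the implications $\emph{1}\Rightarrow\emph{3}\Rightarrow\emph{5}$ and Lemma \ref{lem:unique}. Each of the five properties is thus equivalent to $\pi=\pi_\star$.
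\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Every cluster point of $(\pi_n)$ satisfies \emph{1}, hence equals $\pi_\star$. By compactness $\pi_n\to\pi_\star$. The second assertion is $\emph{2}\Leftrightarrow\emph{4}$, where $q$ is arbitrary.
\end{proof}

\section{Concluding remarks on the literature and the assumptions}\label{sec:rem}

\begin{rem}[Ordered marginals]\label{rem:NW}
The closest earlier work in method is that of Nutz and Wang \cite{NW}. For $F\geq0$ they single out a plan among those concentrated on $\{x\leq y\}$. They characterize it by a condition on pairs of routes, by optimality for submodular rewards and by minimality of its distribution function \cite[Theorem 2.2]{NW}. Their formula for that function \cite[Corollary 2.4]{NW}, which they trace to \cite[Theorem 6]{AMZ} and \cite{Rog}, is property \emph{5} in this case, up to the convention on the boundaries of quadrants. The corresponding case of \eqref{eq:upper} is in their Section 4. Their proof of the characterization constructs the plan through minimal elements for the stochastic order, and uses cyclical monotonicity for costs with infinite values. Proposition \ref{pro:3to5} goes directly from the geometry to the formula, with no order between the marginals.
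\end{rem}

\begin{rem}[Other ingredients]
The identity $\min T_1=\int|F|$ is classical \cite{Val}, and the fact that $L^1$-optimal plans are one-way underlies the decompositions of \cite{DiML,Ley}. Writing a cost as an integral of quadrant masses, as in Proposition \ref{pro:3to2}, is Hoeffding's device; see \cite{CSS}. For finitely many points the excursion coupling appears as the Dyck matching of \cite{CDES} and as the layered positive assignment of \cite{BTWZ}, where it is shown to be optimal for exponents close to $1$. Secondary costs other than powers are treated in \cite{Kan}.
\end{rem}

\begin{rem}[Marginals without moments]
Theorem \ref{thm:def} and the equivalence of \emph{3}, \emph{4} and \emph{5} hold for all probability measures $\mu$ and $\nu$. For \emph{3} and \emph{4} this was anticipated in \cite[Remark 5.6]{Jui}. Indeed Lemma \ref{lem:unique} and Propositions \ref{pro:3to5} and \ref{pro:5to4} use no moment, so it suffices to exhibit one monotone plan with diagonal part $\pi_\Delta$. Take the plan $\pi_\star$ associated with $\arctan_\#\mu$ and $\arctan_\#\nu$, and apply $\tan$ to both coordinates. The result is still monotone, because Definition \ref{def:arches} involves only the order of $\R$, and its diagonal part is $\pi_\Delta$.
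\end{rem}

\end{document}
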